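\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{ex}{Example}
\newtheorem{notation}{Notation}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CNF}{\operatorname{CNF}}
\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\cost}{\operatorname{cost}}

\title{Proof complexity of tractable CSPs\\ in resolution with local symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of a constraint satisfaction problem (CSP) over a fixed finite template has a standard encoding as a set of clauses. Gaysin proved that, if the template has a Mal'tsev or a generalized majority-minority polymorphism, unsatisfiable instances have short extended Frege refutations. We ask whether new atoms, and all formulas other than clauses, can be avoided if one is allowed to argue by symmetry.

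They can, for every template with a weak near-unanimity polymorphism, that is, on the whole tractable side of the CSP dichotomy. For a fixed such template with $q$ elements, every unsatisfiable instance with $n$ variables has a refutation with $O(n^{2q})$ clauses in resolution with Krishnamurthy's local symmetry rule. The refutation can be found in polynomial time, and its symmetries only permute the values of each variable. This extends a theorem of Schweitzer and Seebach on linear equations over prime fields. The proof uses a structure theorem of Zhuk.

If the template has a Mal'tsev polymorphism $\mu$ for which all maps $x\mapsto\mu(x,b,c)$ are bijections, as for coset constraints over a finite group, then $O(n^2)$ clauses suffice.
\end{abstract}

\section{Introduction}

For a finite relational structure $\cA$, called the template, $\CSP(\cA)$ is the problem of deciding whether a given structure $\cX$ has a homomorphism to $\cA$. By the theorem of Bulatov \cite{Bul} and Zhuk \cite{Zh20}, it is solvable in polynomial time if $\cA$ has a weak near-unanimity (WNU) polymorphism, and it is NP-complete otherwise. We call templates of the first kind \emph{tractable}. They include the templates with a Mal'tsev polymorphism \cite{BD}, with a generalized majority-minority (GMM) polymorphism \cite{Dal}, and with few subpowers \cite{IMMVW}.

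The existence of a homomorphism is expressed by a set of clauses $\CNF(\cX,\cA)$ over atoms $p_{v,a}$, read as ``$v$ is mapped to $a$''. Atserias and Ochremiak \cite{AO} showed that resolution, and even bounded-depth Frege, has short refutations of all unsatisfiable instances only if the template has bounded width. Gaysin \cite{Gay25} obtained short extended Frege refutations for Mal'tsev and GMM templates by formalizing the algorithms of \cite{BD,Dal} in bounded arithmetic. For all tractable templates, see the formalization of Zhuk's algorithm in a stronger theory in \cite{Gay24}.

In the proofs of \cite{Gay25}, extension atoms describe the assignments that the Mal'tsev algorithm builds from its compact representations. There is another way to look at these representations. Two stored solutions $t,t'$ of the first $l$ constraints give a map $x\mapsto\mu(x,t,t')$, which acts on the values of each variable separately and preserves those constraints. If this map is bijective, it is a symmetry of a part of $\CNF(\cX,\cA)$. This suggests a question. \emph{Can the refutations be carried out with clauses over the original atoms alone, if one may pass from a derived clause to a symmetric one?}

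The proof system in question is resolution with the local symmetry rule, SR-II, introduced by Krishnamurthy \cite{Kri}. It is polynomially simulated by extended Frege \cite{Urq}, and exponential lower bounds for it are known \cite{AU,Sze}. The closest earlier result is due to Schweitzer and Seebach \cite{SS}, who proved that the local symmetry rule gives short refutations of linear equations of bounded width over a fixed prime field. Their symmetries are translations of a vector space. In general, even a single Mal'tsev constraint can have two solutions that no permutation of values relates (Example~\ref{ex:rigid}).

In this paper we answer the question positively for all tractable templates. If $\cA$ is a fixed tractable template with $q$ elements, every unsatisfiable instance with $n$ variables has an SR-II refutation with $O(n^{2q})$ clauses, computable in polynomial time (Theorem~\ref{thm:main}). Unless $\mathrm{NP}=\mathrm{coNP}$, no other template has polynomial-size refutations. If $\cA$ has a Mal'tsev polymorphism for which all maps $x\mapsto\mu(x,b,c)$ are bijective, the bound is $O(n^2)$ (Theorem~\ref{thm:maltsev}).

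It follows that all tractable templates have short extended Frege refutations, including those with few subpowers, about which \cite{Gay25} asks. That consequence is also to be expected from Zhuk's recent algorithm \cite{Zh26}, which rejects by singleton arc consistency and linear algebra. However, its linear systems are written in new unknowns, and SR-II has neither new atoms nor lines that express linear equations.

The proof has two parts. The first turns the Mal'tsev algorithm into a refutation that keeps one clause for each triple \emph{missing} from the signature of a solution set. The second reduces every tractable instance to this case by operations that SR-II can follow. It uses a structure theorem of Zhuk \cite{Zh24} and polynomial retractions. Such retractions were introduced by Mar\'oti \cite{Mar} and applied to central congruences by Bulatov \cite{Bul}; they are combined with Zhuk's results, for a special class of algebras, in \cite{MMMP}. A reduction to supernilpotent Mal'tsev algebras, at the level of terms, appears in \cite{Zh26}.

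Section~\ref{sec:prelim} contains the definitions, the results that we quote, and some auxiliary derivations. Section~\ref{sec:maltsev} proves the quadratic bound, and Section~\ref{sec:general} proves the general bound.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We fix a set $A$ with $q\ge2$ elements and a bound $r\geq 1$ on the arities of relations. Constants in $O(\cdot)$ depend only on $q$ and $r$. We write $[n]=\{1,\dots,n\}$ and $D_I=\prod_{v\in I}D_v$.
\end{notation}

\subsection{Universal algebra notions}

A \emph{polymorphism} of a structure is an operation that preserves each of its relations when applied coordinatewise. An operation $\mu$ is \emph{Mal'tsev} if $\mu(x,y,y)=\mu(y,y,x)=x$. An operation $w$ of arity $\ell\ge3$ is a \emph{WNU} if
\[
w(x,y,\dots,y)=w(y,x,y,\dots,y)=\dots=w(y,\dots,y,x).
\]
We denote this common value by $\lambda_y(x)$. A WNU is \emph{special} if it is idempotent and $\lambda_y\circ\lambda_y=\lambda_y$ for all $y$. A finite structure with a Mal'tsev or GMM polymorphism, or with few subpowers, has a WNU polymorphism by \cite{MM}.

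For every self-map $f$ of a set with at most $q$ elements, the power $e=f^{q!}$ satisfies $e\circ e=e$. This gives the following standard fact.

\begin{lem}\label{lem:special}
For every $\ell\geq 3$ there is a term $w^\sharp$ in an $\ell$-ary symbol $w$ with the following properties. If $w$ is an idempotent WNU on at most $q$ elements, then $w^\sharp$ is a special WNU. If moreover $w(x,y,\dots,y)=x$ holds, then $w^\sharp(x,y,\dots,y,z)=w(x,y,\dots,y,z)$.
\end{lem}

\begin{proof}
Put $w_1=w$ and $w_{j+1}=w(w_j,\dots,w_j)$, with $\ell$ disjoint blocks of variables. If one argument of $w_j$ is $x$ and all others are $y$, its value is $\lambda_y^j(x)$. Also $w_{j+1}(x,y,\dots,y,z)=w(\lambda_y^j(x),y,\dots,y,\lambda_y^j(z))$. Take $w^\sharp=w_{q!}$.
\end{proof}

From now on an \emph{algebra} is a finite nonempty set with one special WNU operation $w$. Algebras that are used together have the same arity $\ell$.

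\begin{df}[Signature \cite{BD}]
Fix a linear order on $[n]$. The \emph{signature} $\Sig(S)$ of $S\subseteq D_{[n]}$ is the set of triples $(v,a,b)$ for which there are $s,s'\in S$ that agree on all coordinates before $v$ and have $s_v=a$, $s'_v=b$. We say that $s,s'$ \emph{witness} the triple.
\end{df}

\begin{lem}[\cite{BD}]\label{lem:sig}
Suppose that each $D_v$ carries a Mal'tsev operation and that $S'\subseteq S\subseteq D_{[n]}$ are closed under these operations. If $\Sig(S')=\Sig(S)$, then $S'=S$.
\end{lem}

\subsection{Constraint satisfaction problems and their encoding}

Let $\cA$ be a structure on $A$ with finitely many relations, of arities between $1$ and $r$. Let $\cX$ be a structure on $[n]$ in the same vocabulary. The formula $\CNF(\cX,\cA)$ consists of the clauses
\begin{align}
&\textstyle\bigvee_{a\in A}p_{v,a} &&\text{for } v\in[n],\label{eq:alo}\\
&\neg p_{v,a}\vee\neg p_{v,b} &&\text{for } v\in[n] \text{ and } a\ne b,\label{eq:amo}\\
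&\neg p_{v_1,a_1}\vee\dots\vee\neg p_{v_s,a_s} &&\text{for }(v_1,\dots,v_s)\in R^{\cX}\text{ and }(a_1,\dots,a_s)\notin R^{\cA}.\notag
\end{align}

An \emph{instance} $\Theta$ has a finite set of variables, a finite domain $D_v$ for each variable, and a set of constraints $(I,R)$. Here the \emph{scope} $I$ is a nonempty set of variables and $R\subseteq D_I$. The solution set of $\Theta$ is \emph{subdirect} if every value of every variable occurs in a solution.

Given subsets $D'_v\subseteq D_v$, the \emph{restriction} $\Theta|D'$ has domains $D'_v$ and constraints $(I,R\cap D'_I)$. We write $\Theta[v\in B]$ and $\Theta[v=a]$ when only $D_v$ is restricted. A \emph{relaxation} of $\Theta$ is an instance with the same variables and domains such that, for each of its constraints $(I,R')$, there is a constraint $(I,R)$ of $\Theta$ with $R\subseteq R'$.

An instance is \emph{algebraic} if its domains are algebras and its relations are subuniverses of the corresponding products. A constraint is \emph{stable} at $v$ under a congruence $\sigma$ of $D_v$ if replacing the $v$-th entry of one of its tuples by a $\sigma$-related element always gives a tuple of the constraint.

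\begin{df}[Formula of an instance]
An instance $\Theta$ is \emph{standard} if its set of variables is $[n]$, all $D_v$ are subsets of $A$, and all scopes have at most $r$ elements. For a partial assignment $\alpha$ put
\[
N(\alpha)=\bigvee_{v\in\operatorname{dom}\alpha}\neg p_{v,\alpha_v},\qquad
Z(D)=\bigvee_{v\in[n]}\ \bigvee_{a\in A\setminus D_v}p_{v,a},\qquad
N_D(\alpha)=Z(D)\vee N(\alpha).
\]
The formula $F(\Theta)$ of a standard instance consists of all clauses \eqref{eq:alo} and \eqref{eq:amo}, and of the clauses $N(\alpha)$ for all constraints $(I,R)$ and all $\alpha\in D_I\setminus R$.
\end{df}

The clause $Z(D)$ says that some variable takes a value outside its domain. Thus $\Theta$ is unsatisfiable exactly when $F(\Theta)$ implies $Z(D)$. If $\Theta'$ is a restriction or a relaxation of $\Theta$, then $F(\Theta')\subseteq F(\Theta)$.

\subsection{Resolution with local symmetry}

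\begin{df}[SR-II]
A \emph{derivation} from a set of clauses $F$ is a sequence of clauses, each with a \emph{support} contained in $F$ and each obtained by one of the following rules.
\begin{enumerate}
\item A clause $C\in F$ may be written down, with support $\{C\}$.
\item From $C\vee p$ and $C'\vee\neg p$ infer $C\vee C'$, with the union of their supports.
\item If $C$ has support $G$, and $g$ is a permutation of the atoms with $gG\subseteq F$, infer $gC$, with support $G\cup gG$.
\end{enumerate}
The \emph{length} of a derivation is its number of clauses. A \emph{refutation} is a derivation of the empty clause.
\end{df}

The ancestors of a clause form a derivation from its support. So the third rule is the usual local symmetry rule, as in \cite[Definition~4]{SS}, without complementation of atoms. The permutation must respect the initial clauses of the entire history of $C$.

A \emph{value permutation} has the form $p_{v,a}\mapsto p_{v,g_v(a)}$, where each $g_v$ is a permutation of $A$. It preserves the sets of clauses \eqref{eq:alo} and \eqref{eq:amo}. We use the third rule only in the following way: \emph{if the support of $C$ lies in $F'\subseteq F$, and $g$ is a value permutation with $gF'=F'$, then we infer $gC$, whose support again lies in $F'$.}

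For convenience we also allow adding literals to a clause, without changing its support. These steps can be removed from a refutation in the usual way, by replacing every clause with a subclause. The length does not grow and the supports only shrink, so all symmetry steps remain legal.

\begin{df}[Cost]
For an unsatisfiable standard instance $\Theta$ with domains $D$, let $\cost(\Theta)$ be the least length of a derivation of $Z(D)$ from $F(\Theta)$ that uses only value permutations.
\end{df}

A derivation from a formula is a derivation from every larger formula. Hence $\cost(\Theta)\le\cost(\Theta')$ for every unsatisfiable relaxation $\Theta'$ of $\Theta$.

\subsection{Zhuk's structure theorem}

The definitions in this subsection are from \cite{Zh24}. All instances here are algebraic, and each of their variables occurs in a constraint.

A \emph{path} is a sequence $v_0,C_1,v_1,\dots,C_j,v_j$ in which $v_{i-1}$ and $v_i$ belong to the scope of the constraint $C_i$. It \emph{connects} $a_0$ to $a_j$ if there are $a_1,\dots,a_{j-1}$ such that each $C_i$ has a tuple with entries $a_{i-1},a_i$ at $v_{i-1},v_i$. An instance is
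\begin{itemize}
\item \emph{$1$-consistent} if every constraint projects onto the whole domain of each of its variables;
\item \emph{cycle-consistent} if it is $1$-consistent and every path from a variable $v$ to itself connects each $a\in D_v$ to $a$;
\item \emph{linked} if, for every $v$ and all $a,b\in D_v$, some path from $v$ to itself connects $a$ to $b$;
\item \emph{fragmented} if its variables split into two nonempty sets such that no scope meets both;
\item \emph{irreducible} if every instance that consists of projections of some of its constraints, and is neither fragmented nor linked, has a subdirect solution set.
\end{itemize}
A \emph{consequence} of a constraint $C$ is a constraint that is implied by $C$ and whose scope is contained in that of $C$. A \emph{weakening} of $\Theta$ is an algebraic instance on some of its variables, with the same domains, that consists of consequences of constraints of $\Theta$.

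For a prime $p$ dividing $\ell-1$, let $\mathbf Z_p$ be the algebra with the operation $x_1+\dots+x_\ell \pmod p$. A congruence $\rho$ of an algebra $E$ is \emph{perfect linear} if two conditions hold. First, among the subuniverses of $E^2$ that are stable under $\rho$ and properly contain it, there is a least one, $\rho^*$. Second, for some such $p$ there is a subuniverse $\zeta$ of $E\times E\times\mathbf Z_p$ that projects onto $\rho^*$ and satisfies
\[
(a,a')\in\rho\iff z=0\qquad\text{for all }(a,a',z)\in\zeta.
\]

\begin{thm}[Zhuk {\cite[Section~3]{Zh24}}]\label{thm:zhuk}
Let $\Theta$ be an unsatisfiable, cycle-consistent and irreducible algebraic instance. Then there are an algebraic instance $\Upsilon_0$ and a map $\pi$ from its variables to variables of $\Theta$ with the same domains, such that:
\begin{enumerate}
\item for every constraint $C$ of $\Upsilon_0$, either $\pi$ is injective on its scope and turns $C$ into a consequence of a constraint of $\Theta$, or $\pi$ is constant on its scope and $C$ contains all constant tuples;
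\item the solution set of $\Upsilon_0$ is not subdirect;
\item every constraint of $\Upsilon_0$ is stable, at each of its variables, under a perfect linear congruence.
\end{enumerate}
\end{thm}

In the terminology of \cite{Zh24}, this statement is read off as follows. Weaken $\Theta$ to a crucial instance, which is again cycle-consistent and irreducible. Apply the first theorem of Section~3.3 there to the trivial reduction $D^{(1)}=D$. Its alternative (1b) gives a subdirect solution set, which is impossible. Its alternative (1c) gives a linked connected subinstance $\Upsilon_0$ of an expanded covering, with a solution set that is not subdirect. Item~1 is the definition of an expanded covering. Item~3 is the lemma on cycle-consistent linked connected instances in Section~3.2 there: their constraints are rectangular, and all their congruences $\operatorname{Con}(C,x)$ are perfect linear.

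\begin{cor}\label{cor:zhuk}
Under the same assumptions, $\Theta$ has a weakening $\Upsilon$ that satisfies items 2 and 3.
\end{cor}

\begin{proof}
Let $\Upsilon$ consist of the constraints of $\Upsilon_0$ of the first kind, renamed by $\pi$. If an assignment $f$ to the variables of $\Theta$ satisfies $\Upsilon$, then $f\circ\pi$ satisfies $\Upsilon_0$. So if $\Upsilon$ had a subdirect solution set, then $\Upsilon_0$ would have one too.
\end{proof}

\subsection{Auxiliary derivations}

All instances in this subsection are standard.

\begin{lem}[Branching and merging]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item Let $|I|\le r$. The clause $N_D(\alpha)$ follows in $O(1)$ steps from \eqref{eq:alo} and the clauses $N_D(\beta)$, where $\beta$ ranges over the extensions of $\alpha$ to $\operatorname{dom}\alpha\cup I$ by values from the domains.
\item Let $B$ and $B'$ be families of domains that differ only at $v$. Then $Z(B\cup B')$ follows in $O(1)$ steps from \eqref{eq:amo}, $Z(B)$ and $Z(B')$.
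\end{enumerate}
\end{lem}

\begin{proof}
For item~1, remove the variables of $I\setminus\operatorname{dom}\alpha$ one at a time by resolving with \eqref{eq:alo}. The positive literals that remain belong to $Z(D)$.

For item~2, we may assume that neither of $B_v,B'_v$ contains the other. Let $a\in B_v\setminus B'_v$. Resolving $Z(B)$ with $\neg p_{v,a}\vee\neg p_{v,b}$ for all $b\in B'_v\setminus B_v$ gives $Z(B\cup B')\vee\neg p_{v,a}$. Now resolve $Z(B')$ with these clauses, for all such $a$.
\end{proof}

\emph{Arc consistency} repeatedly replaces a domain by the projection of a constraint onto it and restricts the instance. It stops when the instance is $1$-consistent or a domain is empty. In an algebraic instance it produces subuniverses.

\begin{lem}[Deleting values]\label{lem:delete}
Let $\Theta$ be unsatisfiable.
\begin{enumerate}
\item If a domain or a constraint relation of $\Theta$ is empty, then $\cost(\Theta)=O(1)$.
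\item For $B\subseteq D_v$ we have $\cost(\Theta)\le\cost(\Theta[v\in B])+\sum_{a\in D_v\setminus B}\cost(\Theta[v=a])+O(1)$.
\item If arc consistency produces the domains $D'$, then $\cost(\Theta)\le\cost(\Theta|D')+O(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
If a domain is empty, then $Z(D)$ contains a clause \eqref{eq:alo}. If a relation is empty, apply Lemma~\ref{lem:basic}(1) to its scope, with $\alpha$ empty. Item~2 follows from Lemma~\ref{lem:basic}(2). Arc consistency deletes at most $qn$ values, and fixing a variable to a value that is about to be deleted makes a relation empty. So item~3 follows from items 1 and 2.
\end{proof}

The next lemma allows us to use maps that are not injective, although the proof system has only permutations.

\begin{lem}[Retraction]\label{lem:retract}
For each $v$, let $h_v\colon D_v\to D_v$ satisfy $h_v\circ h_v=h_v$. Let $h\Theta$ have the domains $D'_v=h_v(D_v)$ and the constraints $(I,h(R))$, where $(I,R)$ ranges over the constraints of $\Theta$. If $h\Theta$ is unsatisfiable, then $\cost(\Theta)\le\cost(h\Theta)+O(n)$.
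\end{lem}

\begin{proof}
Let $\Theta''$ have the domains $D$ and the constraints $(I,h^{-1}(h(R)))$. It is a relaxation of $\Theta$, and $\Theta''|D'=h\Theta$. Hence
\[
F(h\Theta)\subseteq F(\Theta'')\subseteq F(\Theta).
\]
Start with a derivation of $Z(D')$ from $F(h\Theta)$. Suppose that $Z(B)$ has been derived with support in $F(\Theta'')$, where $D'\subseteq B\subseteq D$, and let $a\in D_v\setminus B_v$. The transposition of $p_{v,a}$ and $p_{v,h_v(a)}$ preserves $F(\Theta'')$, because the two values have the same image under $h_v$. It turns $Z(B)$ into $Z(B')$, where $B'_v$ is $B_v$ with $h_v(a)$ replaced by $a$. Lemma~\ref{lem:basic}(2) now adds $a$ to $B_v$, and the support stays in $F(\Theta'')$. After at most $qn$ rounds we reach $Z(D)$.
\end{proof}

\section{The Mal'tsev algorithm in SR-II}\label{sec:maltsev}

\begin{df}[Cancellative operation]
A ternary operation $\mu$ on a finite set is \emph{cancellative} if $x\mapsto\mu(x,b,c)$ is a bijection for all $b,c$.
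\end{df}

For example, $xy^{-1}z$ is a cancellative Mal'tsev operation on any finite group $G$. It preserves all cosets of subgroups of powers of $G$.

Throughout this section, $\Theta$ is an unsatisfiable standard instance with nonempty domains. Each domain carries a cancellative Mal'tsev operation, written $\mu$, and every constraint is closed under these operations.

\subsection{A sequence of instances and orders}

Go through the constraints in any order, and keep a constraint only if it makes the solution set smaller. Let $(I_1,R_1),\dots,(I_m,R_m)$ be the constraints kept. Let $\Theta_l$ consist of the first $l$ of them, and let $S_l$ be its solution set. Then
\[
D_{[n]}=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_m=\emptyset .
\]
By Lemma~\ref{lem:sig} the signatures, taken in any fixed order, strictly decrease. So $m\le q^2n$.

We use a different order of the variables at each level. Let $<_m$ be arbitrary. Obtain $<_{l-1}$ from $<_l$ by moving the variables of $I_l$ to the front and keeping the relative order of the others. Thus
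\begin{equation}\label{eq:front}
\text{if $J$ is an initial segment of $<_l$, then $J\cup I_l$ is an initial segment of $<_{l-1}$.}
\end{equation}

An \emph{$l$-prefix} assigns values from the domains to an initial segment of $<_l$. It is \emph{dead} if no element of $S_l$ extends it. For $t\in S_l$ and $b\in D_v$, let $t[v/b]$ be the $l$-prefix that agrees with $t$ before $v$ and ends with the value $b$ at $v$.

\subsection{Clauses for missing triples}

Let $l<m$. For every pair $(v,a)$ such that some element of $S_l$ has the value $a$ at $v$, fix one such element $t^{l,v,a}$. For such a pair and $b\in D_v$, call $(v,a,b)$ \emph{missing at level $l$} if it is not in the signature of $S_l$ with respect to $<_l$.

If $t\in S_l$ and $t_v=a$, then $t[v/b]$ is dead exactly when $(v,a,b)$ is missing. Indeed, if $t'\in S_l$ extends $t[v/b]$, then $t,t'$ witness the triple. Conversely, if $s,s'$ witness it, then $\mu(t,s,s')$ extends $t[v/b]$.

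Let $M_l$ be the set of the clauses $N_D(t^{l,v,a}[v/b])$, for all triples missing at level $l$. It has at most $q^2n$ elements.

\begin{lem}[Using a level]\label{lem:use}
Let $l<m$, and suppose that the clauses of $M_l$ have been derived with supports in $F(\Theta_l)$. For every dead $l$-prefix $\alpha$, two more steps give $N_D(\alpha)$ with support in $F(\Theta_l)$.
\end{lem}

\begin{proof}
Since $S_l\neq\emptyset$, the shortest dead initial part of $\alpha$ has the form $t[v/b]$ with $t\in S_l$. Put $a=t_v$ and $t^*=t^{l,v,a}$. The triple $(v,a,b)$ is missing, so $N_D(t^*[v/b])\in M_l$. Define a value permutation $g$ by
\[
g_j(x)=\mu(x,t^*_j,t_j)\ \text{ for }x\in D_j,\qquad g_j(x)=x\ \text{ for }x\notin D_j .
\]
Let $(I,R)$ be a constraint of $\Theta_l$. Both $t^*$ and $t$ satisfy it, so $g$ maps $R$ into $R$. As $g$ is a bijection of $D_I$, it permutes $D_I\setminus R$. Hence $gF(\Theta_l)=F(\Theta_l)$.

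We have $gZ(D)=Z(D)$, $g_j(t^*_j)=t_j$ for all $j$, and $g_v(b)=\mu(b,a,a)=b$. So one symmetry step gives $N_D(t[v/b])$, which is a subclause of $N_D(\alpha)$.
\end{proof}

\begin{lem}[Passing to the next level]\label{lem:next}
Let $1\le l\le m$, and suppose that the clauses of $M_{l-1}$ have been derived with supports in $F(\Theta_{l-1})$. For every dead $l$-prefix $\alpha$, $O(1)$ more steps give $N_D(\alpha)$ with support in $F(\Theta_l)$.
\end{lem}

\begin{proof}
Let $\beta$ extend $\alpha$ to $\operatorname{dom}\alpha\cup I_l$ by values from the domains. By \eqref{eq:front}, $\beta$ is an $(l-1)$-prefix. If $\beta$ violates $(I_l,R_l)$, then $N_D(\beta)$ contains a clause of $F(\Theta_l)$. Otherwise $\beta$ is dead at level $l-1$, since an extension of it in $S_{l-1}$ would lie in $S_l$ and extend $\alpha$. In that case Lemma~\ref{lem:use} gives $N_D(\beta)$. There are at most $q^r$ choices of $\beta$, and Lemma~\ref{lem:basic}(1) completes the derivation.
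\end{proof}

\subsection{Cancellative Mal'tsev Upper Bound}

\begin{lem}\label{lem:quadratic}
Under the assumptions of this section, $\cost(\Theta)=O(n^2)$.
\end{lem}

\begin{proof}
The set $M_0$ is empty. By Lemma~\ref{lem:next}, we obtain $M_l$ from $M_{l-1}$ in $O(n)$ steps, for $l=1,\dots,m-1$. The empty $m$-prefix is dead, so a last application of that lemma gives $Z(D)$. The total length is $O(mn)=O(n^2)$.
\end{proof}

A structure $\cX$ defines a standard instance $\Theta_{\cX}$ with all domains equal to $A$. Each tuple $(v_1,\dots,v_s)\in R^{\cX}$ gives a constraint with scope $I=\{v_1,\dots,v_s\}$ and relation $\{\alpha\in A^I:(\alpha_{v_1},\dots,\alpha_{v_s})\in R^{\cA}\}$. Then $F(\Theta_{\cX})\subseteq\CNF(\cX,\cA)$, and $Z(D)$ is the empty clause.

\begin{thm}[Cancellative Mal'tsev Upper Bound]\label{thm:maltsev}
Let $\cA$ be a fixed finite template with a cancellative Mal'tsev polymorphism. For every unsatisfiable instance $\cX$ with $n$ elements, $\CNF(\cX,\cA)$ has an SR-II refutation of length $O(n^2)$. It uses only value permutations and can be computed in polynomial time.
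\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:quadratic} to $\Theta_{\cX}$. The construction only requires us to find solutions of subinstances in which some variables are fixed, or to detect that there are none. The algorithm of \cite{BD} does this in polynomial time.
\end{proof}

\begin{ex}\label{ex:rigid}
The argument above does not cover all Mal'tsev templates. Let $R\subseteq\{0,1,2\}^3$ consist of the triples with an even number of entries equal to $2$. Put $\mu(x,y,y)=\mu(y,y,x)=x$. On the remaining triples, let $\mu$ be $0$ if the triple is in $R$ and $2$ otherwise. This Mal'tsev operation preserves $R$. In each coordinate, $0$ and $1$ are the only interchangeable values, so every value permutation that preserves $R$ fixes $2$. Hence none of them maps the solution $(0,0,0)$ to the solution $(2,2,0)$.
\end{ex}

\section{Tractable CSPs in SR-II}\label{sec:general}

We now reduce an arbitrary algebraic instance to the case of Section~\ref{sec:maltsev}. We cannot add derived constraints, because a symmetry of derived clauses need not respect the initial clauses. We use only deletion of values, relaxation and retraction.

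\subsection{Two sequences of classes of algebras}

In an algebra with operation $w$ of arity $\ell$, put $\mu(x,y,z)=w(x,y,\dots,y,z)$. Call the algebra \emph{cancellative} if $\mu$ is cancellative. In that case $\lambda_y$ is a bijection with $\lambda_y\circ\lambda_y=\lambda_y$, so it is the identity and $\mu$ is Mal'tsev. Subalgebras, quotients and finite products of cancellative algebras are cancellative.

\begin{df}[Inert congruence]
Let $d(x,y,z)$ be the result of applying the map $x\mapsto\mu(x,y,z)$ to $x$ exactly $\ell-1$ times. A congruence $\tau$ is \emph{inert} if $d(a,b,c)=d(a,b',c')$ for all $a$ and all $(b,b'),(c,c')\in\tau$. It is \emph{nonzero} if it is not the equality relation.
\end{df}

\begin{lem}\label{lem:inert}
If $\rho$ is a perfect linear congruence of $E$, then $E/\rho$ has a nonzero inert congruence.
\end{lem}

\begin{proof}
Since $p$ divides $\ell-1$, in $\mathbf Z_p$ we have $\mu(x,y,z)=x-y+z$ and $d(x,y,z)=x$. Let $a\in E$ and $(b,b'),(c,c')\in\rho^*$. Apply $d$ to triples $(a,a,0)$, $(b,b',z_1)$ and $(c,c',z_2)$ of $\zeta$. The result is $(d(a,b,c),d(a,b',c'),0)\in\zeta$, so its first two entries are $\rho$-related.

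Let $\tau$ be the equivalence relation generated by $\rho^*$. It is a congruence, because $\rho^*$ is a reflexive subuniverse of $E^2$, and it properly contains $\rho$. Changing $b$ and $c$ one step at a time shows that $\tau/\rho$ is inert.
\end{proof}

\begin{df}[Classes $\K_k$ and $\K_k^+$]
For $k\ge1$, the class $\K_k$ consists of the algebras that are cancellative or have at most $k$ elements. The class $\K_k^+$ consists of $\K_k$ and the algebras with $k+1$ elements that have a nonzero inert congruence.
\end{df}

We have $\K_k\subseteq\K_k^+\subseteq\K_{k+1}$, and $\K_1$ is the class of cancellative algebras. Every proper subalgebra or proper quotient of a member of $\K_{k+1}$ lies in $\K_k$. In particular, all these classes are closed under subalgebras and quotients.

\begin{df}[Instance over a class]
Let $\K$ be one of these classes. A constraint $(I,R)$ of an algebraic instance is \emph{over $\K$} if, at every $v\in I$, it is stable under a congruence $\sigma$ with $D_v/\sigma\in\K$. An algebraic instance is over $\K$ if all its constraints are. We write $L(\K)$ for the largest cost of an unsatisfiable standard instance over $\K$ with $n$ variables, where the arity $\ell$ is arbitrary.
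\end{df}

Different constraints may use different congruences of the same domain. An instance over $\K$ stays over $\K$ when it is restricted to nonempty subuniverses. By idempotence, singletons are subuniverses.

\begin{lem}\label{lem:base}
$L(\K_1)=O(n^2)$.
\end{lem}

\begin{proof}
Let $\Theta$ be an unsatisfiable standard instance over $\K_1$. Let $\theta_v$ be the intersection of all congruences of $D_v$ with a cancellative quotient. Then $D_v/\theta_v$ is cancellative, and every constraint on $v$ is stable at $v$ under $\theta_v$. Let $h_v$ send each element to a fixed representative of its $\theta_v$-class. Then $h(R)\subseteq R$ for every constraint, so $h\Theta$ is unsatisfiable. When $h_v(D_v)$ is identified with $D_v/\theta_v$, the instance $h\Theta$ satisfies the assumptions of Section~\ref{sec:maltsev}. Apply Lemmas \ref{lem:quadratic} and~\ref{lem:retract}.
\end{proof}

\subsection{Retraction along inert congruences}

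The next lemma adapts the retraction argument of Mar\'oti \cite{Mar} and Bulatov \cite{Bul}.

\begin{lem}\label{lem:central}
$L(\K_k^+)\le(qn+1)\,L(\K_k)+O(n)$.
\end{lem}

\begin{proof}
Let $\Theta$ be an unsatisfiable standard instance over $\K_k^+$. For each constraint $C=(I,R)$ and each $v\in I$, fix a congruence $\sigma_{C,v}$ as in the definition, and put $E_{C,v}=D_v/\sigma_{C,v}$. Call the pair $(C,v)$ \emph{large} if $E_{C,v}\notin\K_k$. For a large pair, choose a congruence $\tau_{C,v}\supsetneq\sigma_{C,v}$ such that $\tau_{C,v}/\sigma_{C,v}$ is inert. For the other pairs put $\tau_{C,v}=\sigma_{C,v}$.

Let $R^*$ be the set of tuples that are related to a tuple of $R$, coordinatewise, by the congruences $\tau_{C,v}$. The constraints $(I,R^*)$ form a relaxation $\Theta^*$ of $\Theta$, and $\Theta^*$ is over $\K_k$.

\emph{Deleting values.} Suppose that the projection $B$ of the solution set of $\Theta^*$ onto some variable $v$ is not all of $D_v$. For $a\in D_v\setminus B$ we have
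\[
\cost(\Theta[v=a])\le\cost(\Theta^*[v=a])\le L(\K_k).
\]
The set $B$ is a subuniverse. Using Lemma~\ref{lem:delete}, we pass to $\Theta[v\in B]$ and start again, or finish if $B$ is empty. At most $qn$ values are ever deleted, at a total cost of at most $qn\,L(\K_k)+O(n)$. It remains to prove that $\cost(\Theta)\le L(\K_k)+O(n)$ when the solution set of $\Theta^*$ is subdirect.

\emph{Constructing a retraction.} For two solutions $s,t$ of $\Theta^*$, define $g^{s,t}_v(x)=d(x,s_v,t_v)$. We claim that $g^{s,t}$ maps the relation of every constraint $C=(I,R)$ of $\Theta$ into itself. Choose $s',t'\in R$ that are related to $s$ and $t$ on $I$ by the congruences $\tau_{C,v}$. For $x\in R$ we have $d(x,s',t')\in R$. By inertness, this tuple is related to $g^{s,t}(x)$ by the congruences $\sigma_{C,v}$. So $g^{s,t}(x)\in R$ by stability.

Each $g^{s,t}_v$ preserves all congruences of $D_v$, and so induces a map on every quotient. On a cancellative quotient the induced map is bijective. If $(C,v)$ is large, then $E_{C,v}$ is not cancellative, so $x\mapsto\mu(x,b,c)$ is not bijective for some $b,c\in E_{C,v}$. By subdirectness, $\Theta^*$ has solutions $s,t$ with $s_v/\sigma_{C,v}=b$ and $t_v/\sigma_{C,v}=c$. Then $g^{s,t}_v$ induces a map on $E_{C,v}$ that is not bijective.

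Choose one such $g^{s,t}$ for every large pair, compose them all, and let $e$ be the $q!$-th power of the composition. Then $e_v\circ e_v=e_v$ for all $v$, and $e$ maps every constraint relation of $\Theta$ into itself. A composition of self-maps of a finite set is bijective only if every factor is. So the map induced by $e_v$ on $E_{C,v}$ is not surjective if $(C,v)$ is large. It is the identity if $E_{C,v}$ is cancellative.

\emph{The retracted instance.} The relations of $e\Theta$ are $e(R)=R\cap\prod_{v\in I}e_v(D_v)$, so $e\Theta$ is unsatisfiable. The operations $e_v\circ w$ are idempotent WNUs on the sets $e_v(D_v)$, and they preserve these relations. The restriction of $\sigma_{C,v}$ to $e_v(D_v)$ is preserved by $e_v\circ w$, and $e(R)$ is stable under it. The quotient by this restriction is the image of the map induced by $e_v$ on $E_{C,v}$. If $E_{C,v}$ is cancellative, this quotient is $E_{C,v}$ with its old operation. Otherwise it has at most $k$ elements.

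Finally, replace $e_v\circ w$ by $(e_v\circ w)^\sharp$. By Lemma~\ref{lem:special}, the operations become special and the cancellative quotients stay cancellative. Thus $e\Theta$ is an algebraic instance over $\K_k$, and Lemma~\ref{lem:retract} gives $\cost(\Theta)\le L(\K_k)+O(n)$.
\end{proof}

\subsection{Singleton tests}

Let $\Theta$ be a standard instance over $\K_{k+1}$, and let $a\in D_v$. Apply arc consistency to $\Theta[v=a]$, obtaining domains $D'$. Suppose that they are nonempty. Let $\Theta^{v,a}$ have the domains $D'$, and as constraints all pairs $(I,R')$ over $\K_k^+$ such that $R'$ is a subuniverse of $D'_I$ containing $R\cap D'_I$ for some constraint $(I,R)$ of $\Theta$. This is a relaxation of $\Theta|D'$.

Call $a$ \emph{good} for $v$ if the domains $D'$ are nonempty and $\Theta^{v,a}$ has a solution.

\begin{lem}[Completeness of the tests]\label{lem:complete}
If every $D_v$ is generated by its good values, then $\Theta$ is satisfiable.
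\end{lem}

\begin{proof}
We define an auxiliary algebraic instance $\widehat\Theta$. It is used only in this proof and is never encoded by clauses. Its variables are the pairs $y=(v,\sigma)$, where $\sigma$ is a congruence of $D_v$ with $D_v/\sigma\in\K_{k+1}$. The domain of $y$ is $E_y=D_v/\sigma$. There are constraints of two kinds.
\begin{itemize}
\item For each $v$, the constraint $\Delta_v=\{(a/\sigma)_\sigma:a\in D_v\}$ on all the variables $(v,\sigma)$.
\item For each constraint $(I,R)$ of $\Theta$, with congruences $\sigma_v$ showing that it is over $\K_{k+1}$, the constraint $\widehat R=\{(c_v/\sigma_v)_{v\in I}:c\in R\}$ on the variables $(v,\sigma_v)$.
\end{itemize}
By the constraints $\Delta_v$, every solution of $\widehat\Theta$ is the image of an element of $D_{[n]}$. By stability, that element is a solution of $\Theta$. So it suffices to prove that $\widehat\Theta$ is satisfiable. Our assumption gives:
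\begin{enumerate}
\item[(a)] A subuniverse of $E_{(v,\sigma)}$ that contains $a/\sigma$ for all good $a\in D_v$ is equal to $E_{(v,\sigma)}$.
\end{enumerate}

Fix for the moment a good value $a$ for $v$, the resulting domains $D'$, and a solution $s$ of $\Theta^{v,a}$. For $y=(u,\sigma)$, let $E'_y$ be the image of $D'_u$ in $E_y$. Note that $E'_{(v,\sigma)}=\{a/\sigma\}$ and $s_v=a$. We record two facts.
\begin{enumerate}
\item[(b)] The restriction $\widehat\Theta|E'$ is $1$-consistent.
\item[(c)] If $\Upsilon$ is a weakening of $\widehat\Theta$ and $\Upsilon|E'$ is over $\K_k^+$, then $(u,\sigma)\mapsto s_u/\sigma$ is a solution of $\Upsilon$.
\end{enumerate}
Fact (b) is clear for the constraints $\Delta_u$, and for the others it follows from the $1$-consistency of $\Theta|D'$. For (c), note first that the assignment satisfies every $\Delta_u$, and hence every consequence of it. Let $Q$ be a constraint of $\Upsilon$ that is a consequence of $\widehat R$, where $(I,R)$ is a constraint of $\Theta$. Put
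\[
R'=\{c\in D'_I:(c_u/\sigma_u)_{u\in I}\text{ satisfies }Q\}.
\]
This is a subuniverse containing $R\cap D'_I$. It is over $\K_k^+$: use the preimages of the congruences for $Q|E'$ at the coordinates that occur in $Q$, and the full congruence at the others. So $(I,R')$ is a constraint of $\Theta^{v,a}$, and $s$ satisfies it. This proves (c).

\emph{The instance $\widehat\Theta$ is cycle-consistent.} Let $y=(v,\sigma)$. The projection of a constraint onto $y$ is a subuniverse. So is the set of elements that a given path from $y$ to itself connects to themselves. For every good $a\in D_v$, both sets contain $a/\sigma$. Indeed, by (b) we can follow any path inside the sets $E'$, and $E'_y=\{a/\sigma\}$. By (a), both sets equal $E_y$.

\emph{The instance $\widehat\Theta$ is irreducible.} Let $\Upsilon$ consist of projections of constraints of $\widehat\Theta$, and suppose that it is neither fragmented nor linked. Let $y=(v,\sigma)$ be a variable of $\Upsilon$, and let $a$ be good for $v$.

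We claim that $E'_z\ne E_z$ for every variable $z$ of $\Upsilon$. Suppose that $E'_z=E_z$, and let $x$ be any variable of $\Upsilon$. Choose a path $P$ in $\Upsilon$ from $x$ to $y$ that passes through $z$. By $1$-consistency, the first part of $P$ connects every $b\in E_x$ to an element of $E_z=E'_z$. By (b), the second part connects that element to $a/\sigma$. So $P$ followed by its reverse connects any two elements of $E_x$. Thus $\Upsilon$ is linked, a contradiction.

Every $E'_z$ is therefore a proper subalgebra of a member of $\K_{k+1}$, and lies in $\K_k$. By (c), $\Upsilon$ has a solution with $y=a/\sigma$. The projection of the solution set of $\Upsilon$ onto $y$ is a subuniverse, so by (a) it equals $E_y$. Hence the solution set is subdirect.

\emph{The instance $\widehat\Theta$ is satisfiable.} Otherwise, take the weakening $\Upsilon$ given by Corollary~\ref{cor:zhuk}. Each of its constraints is stable, at each of its variables $y$, under a perfect linear congruence $\rho$. The algebra $E_y/\rho$ lies in $\K_{k+1}$ and has a nonzero inert congruence by Lemma~\ref{lem:inert}. So it lies in $\K_k^+$. Thus $\Upsilon$ is over $\K_k^+$, and so is $\Upsilon|E'$ for every good value. By (c) and (a), the solution set of $\Upsilon$ is subdirect. This contradicts the choice of $\Upsilon$.
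\end{proof}

\begin{lem}\label{lem:singleton}
$L(\K_{k+1})\le qn\,L(\K_k^+)+O(n^2)$.
\end{lem}

\begin{proof}
Let $\Theta$ be an unsatisfiable standard instance over $\K_{k+1}$. By Lemma~\ref{lem:complete}, the good values of some variable $v$ generate a proper subuniverse $B$ of $D_v$, possibly empty. Let $a\in D_v\setminus B$. Either arc consistency on $\Theta[v=a]$ empties a domain, or $\Theta^{v,a}$ is an unsatisfiable relaxation of its result. In both cases Lemma~\ref{lem:delete} gives
\[
\cost(\Theta[v=a])\le L(\K_k^+)+O(n).
\]
Using Lemma~\ref{lem:delete} again, pass to $\Theta[v\in B]$, and repeat until a domain is empty. At most $qn$ values are deleted in total.
\end{proof}

\subsection{General Upper Bound}

\begin{thm}[General Upper Bound]\label{thm:main}
Let $\cA$ be a fixed finite template with $q\geq 2$ elements that has a WNU polymorphism. For every unsatisfiable instance $\cX$ with $n$ elements, $\CNF(\cX,\cA)$ has an SR-II refutation of length $O(n^{2q})$. It uses only value permutations and can be computed in polynomial time.
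\end{thm}

\begin{proof}
Lemmas \ref{lem:base}, \ref{lem:central} and \ref{lem:singleton} give $L(\K_k)=O(n^{2k})$ for $k\le q$, by induction on $k$.

Let $h$ be a retraction of $\cA$ onto its core $\mathcal B$. Composing the given WNU with $h$ gives a WNU polymorphism $w$ of $\mathcal B$. The map $x\mapsto w(x,\dots,x)$ is an automorphism of $\mathcal B$, and composing with its inverse makes $w$ idempotent. By Lemma~\ref{lem:special}, we may take $w$ to be special. Then $h\Theta_{\cX}$ is an unsatisfiable algebraic instance over $\K_q$. By Lemma~\ref{lem:retract},
\[
\cost(\Theta_{\cX})\le L(\K_q)+O(n)=O(n^{2q}).
\]

The proofs describe a recursion of depth less than $2q$, in which each call makes at most $qn+1$ further calls. Every standard instance has $O(n^r)$ distinct constraints. The arity of the WNU changes at most $q$ times along a branch, so only finitely many algebras occur for a fixed template. Each choice in the construction is either a search through a set of constant size or requires solving an algebraic instance, possibly with some variables fixed. The latter takes polynomial time by the dichotomy theorem \cite{Bul,Zh20}, applied to the product of those algebras that have the given arity.
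\end{proof}

In particular, the theorem applies to all templates with a Mal'tsev polymorphism, a GMM polymorphism, or few subpowers. Each clause has $O(n)$ literals, so the refutations have polynomial size.

\begin{cor}
Assume $\mathrm{NP}\neq\mathrm{coNP}$. For a finite template $\cA$, the unsatisfiable formulas $\CNF(\cX,\cA)$ have polynomial-size SR-II refutations if and only if $\cA$ has a WNU polymorphism.
\end{cor}

\begin{proof}
One direction is Theorem~\ref{thm:main}. If $\cA$ has no WNU polymorphism, then $\CSP(\cA)$ is NP-complete. A refutation, given with its permutations, can be checked in polynomial time. So short refutations would place $\CSP(\cA)$ in coNP.
\end{proof}

\section{Conclusion}

For every fixed template with a WNU polymorphism, unsatisfiable instances have short refutations that consist of clauses over the original atoms. The only addition to resolution is a permutation of values that preserves a subformula. For cancellative Mal'tsev templates the refutations have quadratic length, and their symmetries come directly from pairs of solutions of partial instances.

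Two questions remain. The first is whether the exponent in Theorem~\ref{thm:main} can be made independent of the template, as it can for the running time of the decision problem \cite{Bod}. We do not know this even for all Mal'tsev templates. The second is whether every template without a WNU polymorphism requires superpolynomial SR-II refutations unconditionally. We obtain this only under the assumption $\mathrm{NP}\ne\mathrm{coNP}$.

\begin{thebibliography}{99}

\bibitem{AU} N.~H. Arai and A.~Urquhart. Local symmetries in propositional logic. In \emph{Proceedings of TABLEAUX}, 2000.

\bibitem{AO} A.~Atserias and J.~Ochremiak. Proof complexity meets algebra. \emph{ACM Trans. Comput. Logic}, 20(1), 2018.

\bibitem{Bod} M.~Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838, 2026.

\bibitem{Bul} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proceedings of FOCS}, pages 319--330, 2017. See also arXiv:2007.09099.

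\bibitem{BD} A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev constraints. \emph{SIAM J. Comput.}, 36(1):16--27, 2006.

\bibitem{Dal} V.~Dalmau. Generalized majority-minority operations are tractable. \emph{Log. Methods Comput. Sci.}, 2(4), 2006.

\bibitem{Gay24} A.~Gaysin. Proof complexity of universal algebra in a CSP dichotomy proof. arXiv:2403.06704, 2024.

\bibitem{Gay25} A.~Gaysin. Proof complexity of Mal'tsev CSP. arXiv:2508.00396, 2025.

\bibitem{IMMVW} P.~Idziak, P.~Markovi\'c, R.~McKenzie, M.~Valeriote and R.~Willard. Tractability and learnability arising from algebras with few subpowers. \emph{SIAM J. Comput.}, 39(7):3023--3037, 2010.

\bibitem{Kri} B.~Krishnamurthy. Short proofs for tricky formulas. \emph{Acta Informatica}, 22:253--275, 1985.

\bibitem{MMMP} P.~Markovi\'c, M.~Mar\'oti, R.~McKenzie and A.~Proki\'c. SMB algebras II: On the constraint satisfaction problem over semilattices of Mal'cev blocks. arXiv:2604.05161, 2026.

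\bibitem{Mar} M.~Mar\'oti. Tree on top of Maltsev. Manuscript, 2011.

\bibitem{MM} M.~Mar\'oti and R.~McKenzie. Existence theorems for weakly symmetric operations. \emph{Algebra Universalis}, 59:463--489, 2008.

\bibitem{SS} P.~Schweitzer and C.~Seebach. Resolution with symmetry rule applied to linear equations. In \emph{Proceedings of STACS}, 2021. arXiv:2101.05142.

\bibitem{Sze} S.~Szeider. The complexity of resolution with generalized symmetry rules. \emph{Theory Comput. Syst.}, 38(2):171--188, 2005.

\bibitem{Urq} A.~Urquhart. The symmetry rule in propositional logic. \emph{Discrete Appl. Math.}, 96--97:177--193, 1999.

\bibitem{Zh20} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67(5):1--78, 2020.

\bibitem{Zh24} D.~Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080, version of October 2024.

\bibitem{Zh26} D.~Zhuk. Universal algorithms for the Constraint Satisfaction Problem. arXiv:2612.39321, 2026.

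\end{thebibliography}
\end{document}
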